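# Classification with Noisy Labels in Polynomial Time: The Exact Price of a Surrogate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance reweighting reduces learning from randomly corrupted labels to minimizing a non-negatively weighted empirical risk, provided that the conditional probability of the noisy label is known. We determine what can be achieved in polynomial time when it is not known, and only a solver for the weighted problem is available. For a loss $\ell$ and a transition matrix $W$, a finite-dimensional program defines a number $\Gamma(\ell,W)$. An iterated reweighting algorithm attains excess clean risk $\Gamma+\epsilon$ for every class that has a polynomial-time solver. For every binary loss, and every non-degenerate multiclass loss, no polynomial-time method can guarantee less than $\Gamma$. This lower bound is unconditional for methods that use the solver as a black box. It holds for all algorithms if indistinguishability obfuscation and injective pseudorandom generators exist. Two consequences follow for binary labels. Apart from trivial cases, label noise can always be corrected efficiently if and only if the loss is symmetric up to class weights. For decreasing convex margin losses under symmetric noise, the optimal guarantee is attained either by ignoring the noise or by ignoring the data.

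## 1 Introduction

Most classifiers are trained by minimizing a surrogate loss, and much effort goes into the algorithms that perform this minimization. When training labels are unreliable, one would like to keep both the loss and the algorithm.

Liu and Tao [1] proposed a general way to do so under class-conditional random classification noise (RCN) [2], [3]. They showed that a non-negative weight on each noisy example turns the noisy risk into the clean risk, whatever the loss. Because the weights are non-negative, an optimizer built for clean data can be reused. The unbiased estimator of Natarajan et al. [3] lacks this property, since it assigns negative weights.

The weights, however, are computed from $P(\hat Y|X)$, and estimating this function may be as hard as the original problem. Liu and Tao single out this dependence in their conclusion. It leaves the computational form of their question open:

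> If the weighted empirical risk can be minimized in polynomial time, can the clean risk be minimized in polynomial time from noisy labels? If not, how close can one get?

We answer both parts. The best excess risk that can be guaranteed is an explicit number $\Gamma(\ell,W)$, which we call the *price* of the loss. Reweighting attains it when it is iterated and allowed to change labels (Theorem 1). No other efficient method does better (Theorems 2 and 3), even if the noise rates are known, the solver is exact, and the output may lie outside the class.

The price is zero for the 0-1, sigmoid and ramp losses. It is positive for the logistic, exponential, square and unclipped hinge losses at every non-zero noise level (Theorem 4). For a non-increasing convex margin loss $\varphi$, scores in $[-B,B]$ and symmetric noise rate $\rho$, Theorem 5 gives

$$\Gamma=\min\Big\{\frac{\rho}{1-2\rho}\big(\varphi(B)+\varphi(-B)-2\varphi(0)\big),\ \ \varphi(0)-\varphi(B)\Big\}.\tag{1}$$

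The first term is what training on the uncorrected labels guarantees. The second is what the zero predictor guarantees.

### 1.1 Related Works

The statistical theory of loss correction is developed in [1], [3], [4]. It assumes that the weights are available or that the corrected objective can be minimized. Hopkins et al. [5] gave general reductions to noise-free learning, which enumerate labelings and take exponential time.

Symmetric losses tolerate symmetric noise without correction [6], [7], and approximate symmetry gives approximate tolerance [6], [8]. The upper bound in (1) is an argument of this kind. Long and Servedio [9] showed that RCN defeats convex potential minimization. These results describe the minimizer of one objective, and leave open whether another algorithm could repair it.

Statistical query algorithms tolerate RCN [10]. Hardness is conjectured for noisy parities [11], and statistical query lower bounds are known for margin halfspaces and multiclass linear classifiers [12], [13]. Those classes are easy on realizable data, but minimizing their 0-1 risk on arbitrary samples is already hard. Blanc et al. [14] gave cryptographic separations between adversarial noise models. To our knowledge, no earlier result shows that RCN causes hardness for a class whose weighted empirical risk can always be minimized efficiently.

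Our algorithm adapts the level-set refinement used for multicalibration and omniprediction [15], [16], most closely the regression-oracle version in [17]. Our cryptographic lower bound borrows two ideas from wiretap coding. Ishai et al. [18] obfuscate a statistical test, and Ishai et al. [19] replace such a test by list decoding and an injective generator. Their tests concern a fixed block of symbols. An exact solver must handle every weighted subset of the instance space, and Lemmas 2 and 3 supply what this requires. We also use punctured programming [20] and the input-by-input hybrid argument of [21].

Section 2 sets up the problem, and Section 3 recalls the case of known weights. Section 4 defines the price. Sections 5 and 6 give the algorithm and the lower bounds, and Section 7 evaluates the price. Proofs are collected in Section 8, and Section 9 concludes.

## 2 Problem Setup

Let $(X,Y)\sim D$, with $Y$ in a finite set $\mathcal Y$. The learner observes independent copies of $(X,\hat Y)$, where $\hat Y$ lies in a finite set $\mathcal Z$ and

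$$P(\hat Y=z\mid X,Y=y)=W(y,z).$$

The rows of $W$ are assumed to be linearly independent. Binary RCN with flip rates $\rho_{+1}+\rho_{-1}<1$ is the basic example.

Predictors take values in a finite set $T$ of scores, such as a grid of real numbers. For a loss $\ell:T\times\mathcal Y\to\mathbb R$, the clean risk is $R_{\ell,D}(f)=E\,\ell(f(X),Y)$. We write $\Delta(A)$ for the distributions on a finite set $A$, and $\ell(\nu,y)=\sum_t\nu(t)\ell(t,y)$ for $\nu\in\Delta(T)$. The loss and $W$ are fixed and known, and their entries are polynomial-time computable reals.

A *model* is a sequence $(\mathcal X_s,F_s)$, where $\mathcal X_s\subseteq\{0,1\}^s$ and $F_s$ is a non-empty set of maps $\mathcal X_s\to T$ computed by circuits of size $\mathrm{poly}(s)$. In particular, $\log|F_s|\le\mathrm{poly}(s)$.

A *solver* receives examples $(x_i,y_i)\in\mathcal X_s\times\mathcal Y$, rational weights $\beta_i\ge0$ and an integer $b$. It returns a circuit for some $f\in F_s$ that minimizes

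$$\sum_i\beta_i\,\ell(f(x_i),y_i)$$

to within $2^{-b}$. The model is *solvable* if it has a deterministic solver running in time polynomial in $b$ and the input length. For rational losses, this amounts to exact minimization.

A learner may output any $T$-valued circuit $h$. Its *excess risk* is

$$E\,R_{\ell,D}(h)-\min_{f\in F_s}R_{\ell,D}(f).$$

We call $\ell$ *symmetric* if $\sum_y\alpha_y\ell(t,y)$ does not depend on $t$, for some strictly positive vector $\alpha$. We call it *degenerate* if this holds for some non-zero $\alpha\ge0$ but for no strictly positive one. A score is *dominant* if it minimizes $\ell(\cdot,y)$ for every $y$.

A loss that is invariant under permutations of the classes is never degenerate, because $\alpha$ can be averaged over permutations. A degenerate binary loss is constant on one label, so it has a dominant score.

## 3 Reweighting with Known Weights

For binary RCN, Lemma 1 of [1] gives $R_{\ell,D}(f)=E[\beta(X,\hat Y)\ell(f(X),\hat Y)]$, where

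$$\beta(X,\hat Y)=\frac{P(\hat Y|X)-\rho_{-\hat Y}}{(1-\rho_{+1}-\rho_{-1})P(\hat Y|X)}.$$

These weights are non-negative and bounded. If they are known, one solver call on $\mathrm{poly}(s,1/\epsilon)$ examples gives excess risk $\epsilon$.

Polynomially many examples also suffice without the weights, if the unbiased risk estimate of [3], [4] is minimized by exhaustive search. The gap studied below is therefore purely computational.

## 4 The Price of a Surrogate Loss

Let $\mu$ be the joint law of a score $S\in T$ and a clean label $Y$, and draw $\hat Y$ from $W(Y,\cdot)$. One should think of $S$ as $f(X)$ for a good predictor $f$ that has not yet been found. Its gain over the best constant score is

$$\operatorname{gain}(\mu)=\min_{t\in T}E\,\ell(t,Y)-E\,\ell(S,Y).$$

Without knowing $f$, a learner can pass an example with noisy label $z$ to the solver with label $y$ and weight $w(z,y)$. This produces the loss $\ell_w(t,z)=\sum_yw(z,y)\ell(t,y)$. The largest advantage that $S$ shows on such a problem is

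$$\operatorname{adv}(\mu)=\max_{w\in\Delta(\mathcal Z\times\mathcal Y)}\Big[\min_{t\in T}E\,\ell_w(t,\hat Y)-E\,\ell_w(S,\hat Y)\Big].$$

We say that $\mu$ is *hidden* if $\operatorname{adv}(\mu)\le0$. The price is the largest gain that can stay hidden:

$$\Gamma(\ell,W)=\max\{\operatorname{gain}(\mu):\operatorname{adv}(\mu)\le0\}.$$

Taking $S$ to be an optimal constant shows that $\Gamma\ge0$. If a dominant score exists, then $\Gamma=0$.

**Lemma 1.** *The law $\mu$ is hidden if and only if some $\nu\in\Delta(T)$ satisfies*

$$E[\ell(S,y)\mid\hat Y=z]\ge\ell(\nu,y)\tag{2}$$

*for all $y$ and all $z$ of positive probability. If $\ell$ is symmetric, then $\Gamma=0$. If $\ell$ is neither symmetric nor degenerate, then for every $\epsilon>0$ there are $\mu$ and $\nu$ with $\operatorname{gain}(\mu)\ge\Gamma-\epsilon/2$ for which all the inequalities (2) are strict.*

## 5 Learning with Iterated Reweighting

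The algorithm keeps a coarse forecast $q(x)$ of the noisy label and uses the solver to look for errors in it. The forecast need not converge to $P(\hat Y|X)$.

Fix a small $\eta>0$. Let $\mathcal V$ and $\mathcal W$ be rational Euclidean $\eta$-nets of $\Delta(\mathcal Z)$ and $\Delta(\mathcal Z\times\mathcal Y)$, of size $\mathrm{poly}(1/\eta)$. Put $p_0=\eta/|\mathcal V|$, and let $W^+$ be a right inverse of $W$.

**Algorithm 1.** Start with a constant map $q:\mathcal X_s\to\mathcal V$. In each round, do the following for every $v\in\mathcal V$ and $w\in\mathcal W$.

1. Draw $N$ fresh examples $(X_i,\hat Y_i)$. Call the solver, with $b=1$, on all pairs $(X_i,y)$ with weights $1_{q(X_i)=v}\,w(\hat Y_i,y)$. Let $g$ be its output.
2. For each $t\in T$, put $H=\{x:q(x)=v,\ g(x)=t\}$. From $N$ fresh examples, compute the frequency $\hat p$ of $H$ and the empirical law $\hat v$ of $\hat Y$ on $H$.
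3. If some such $H$ has $\hat p\ge2\eta p_0$ and $\|\hat v-v\|\ge4\eta$, redefine $q$ on $H$ to be the point of $\mathcal V$ nearest to $\hat v$, and begin a new round.

Stop when a round makes no change, or after $\lceil1/(\eta^3p_0)\rceil$ rounds. Output a predictor $h$ such that $h(x)$ minimizes $\sum_y(q(x)W^+)_y\,\ell(t,y)$ over $t$, to within $\eta$.

**Theorem 1.** *For every $\ell$, $W$ and solvable model, $\eta$ and $N$ can be chosen so that Algorithm 1 runs in time $\mathrm{poly}(s,1/\epsilon)$ and has excess risk at most $\Gamma(\ell,W)+\epsilon$ for every $D$.*

**Remark 1.** Once $\eta$ is chosen, the noise rates enter only in the output step. Replacing $W^+$ there by an estimate with error $\xi$ adds $O(\xi)$ to the excess risk.

## 6 Limits of Efficient Correction

### 6.1 Black-Box Methods

The first lower bound covers every method that reaches the class only through its solver, however it computes its weights.

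**Theorem 2.** *Let $\ell$ be binary or non-degenerate, and let $\epsilon>0$. There is $a>0$ such that the following holds for all large $s$. Consider a learner with unlimited computation that draws at most $2^{as}$ noisy examples, passes at most $2^{as}$ weighted examples in total to a solver oracle, and has no other access to the class. Then there are a class of $2^{O(s^2)}$ predictors on $\{0,1\}^s$, an exact solver oracle for it, and a distribution $D$ on which its excess risk is at least $\Gamma(\ell,W)-\epsilon$.*

### 6.2 Arbitrary Algorithms

A learner might exploit the code of the solver or the structure of the class. Ruling this out requires a complexity assumption: if P = NP, the unbiased risk estimate can be minimized efficiently over all circuits of a given size.

**Assumption A.** The following exist, with security against polynomial-size circuits.

- An *indistinguishability obfuscator* $\mathsf{iO}$. This efficient randomized map takes each circuit to a circuit computing the same function. Its outputs on any two equivalent circuits of equal size are computationally indistinguishable.
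- An injective pseudorandom generator $\mathsf G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.

These are the primitives used in [19]. Obfuscation follows from well-studied hardness assumptions [22], and such a generator follows from any one-way permutation.

**Theorem 3.** *Suppose Assumption A holds, let $\ell$ be binary or non-degenerate, and let $\epsilon>0$. There is a solvable model such that every polynomial-time learner, for infinitely many $s$, has excess risk at least $\Gamma(\ell,W)-\epsilon$ on some distribution $D$.*

Theorems 1 and 3 together identify $\Gamma(\ell,W)$ as the optimal polynomial-time guarantee over solvable models.

## 7 Evaluating the Price

**Theorem 4.** *Suppose that $\ell$ is non-degenerate and has no dominant score, and that at most one row of $W$ contains a zero. Then $\Gamma(\ell,W)=0$ if and only if $\ell$ is symmetric.*

For binary RCN, the condition on $W$ says only that $\rho_{+1}+\rho_{-1}>0$. One-sided noise is included.

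**Theorem 5.** *Let $\{-B,0,B\}\subseteq T\subset[-B,B]$ and $\ell(t,y)=\varphi(yt)$, where $\varphi$ is convex and non-increasing on $[-B,B]$. If $\rho_{+1}=\rho_{-1}=\rho<1/2$, then $\Gamma$ is given by (1). The minimizer of the uncorrected noisy risk has excess risk at most the first term of (1). The zero predictor has excess risk at most the second.*

Table 1 lists some values, with $\bar\rho=\rho/(1-2\rho)$.

| Loss | $\varphi(t)$ | Price $\Gamma$ |
|---|---|---|
| 0-1, sigmoid, ramp | symmetric | $0$ |
| Square, $B=1$ | $(1-t)^2$ | $\min\{2\bar\rho,\ 1\}$ |
| Hinge, $B\ge1$ | $\max(0,1-t)$ | $\min\{\bar\rho(B-1),\ 1\}$ |
| Exponential | $e^{-t}$ | $\min\{2\bar\rho(\cosh B-1),\ 1-e^{-B}\}$ |
| Logistic | $\log(1+e^{-t})$ | $\min\{2\bar\rho\log\cosh\frac B2,\ \log\frac{2}{1+e^{-B}}\}$ |

*Table 1. The price of common losses under symmetric noise.*

For the hinge loss with $B\ge1/\rho$, no efficient method has a better guarantee than the zero predictor, however small $\rho>0$ is.

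**Remark 2.** The price is a worst case over solvable models. Additional structure can remove it. For example, stochastic gradient methods handle convex Lipschitz losses over norm-bounded linear classes [3].

## 8 Proof

Except in Section 8.8, we rescale so that $0\le\ell\le1$.

### 8.1 Proof of Lemma 1

By the minimax theorem,

$$\operatorname{adv}(\mu)=\min_{\nu\in\Delta(T)}\max_{z,y}E\big[1_{\hat Y=z}\,(\ell(\nu,y)-\ell(S,y))\big],$$

which gives (2).

Let $K\subset\mathbb R^{\mathcal Y}$ be the convex hull of the vectors $\ell(t,\cdot)$. Write $\pi$ for the law of $Y$ and $A_y=E[\ell(S,\cdot)\mid Y=y]$. Every choice of $\pi$ and of points $A_y\in K$ arises from some $\mu$. Condition (2) says that some $C\in K$ satisfies

$$\sum_y\pi_yW(y,z)(A_y-C)\ge0\quad\text{coordinatewise, for every }z.\tag{3}$$

In this notation,

$$\operatorname{gain}(\mu)=\min_{C'\in K}\pi\cdot C'-\sum_y\pi_yA_y(y).\tag{4}$$

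Suppose $\ell$ is symmetric with weights $\alpha>0$. Each vector in (3) is non-negative and orthogonal to $\alpha$, so it is zero. Since the rows of $W$ are independent, $\pi_y(A_y-C)=0$ for every $y$. Then (4) is at most zero, and $\Gamma=0$.

Suppose $\ell$ is neither symmetric nor degenerate. No non-zero non-negative vector is orthogonal to $K-K$. By Gordan's theorem, the span of $K-K$ contains a strictly positive vector. After scaling it, we obtain $\nu^+,\nu^-\in\Delta(T)$ with

$$\ell(\nu^+,y)>\ell(\nu^-,y)\quad\text{for all }y.\tag{5}$$

Take a hidden $\mu$ with gain $\Gamma$, and $\nu$ as in (2). Replace them by $(1-\xi)\mu+\xi(\nu^+\otimes\pi)$ and $(1-\xi)\nu+\xi\nu^-$. All inequalities in (2) become strict, and the gain changes by at most $\xi$. ∎

### 8.2 Proof of Theorem 1

Constants in $O(\cdot)$ depend only on $\ell$ and $W$. Let $f^*$ minimize $R_{\ell,D}$ over $F_s$, and let $v_H$ be the law of $\hat Y$ given $X\in H$.

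Each step uses fresh examples. By Hoeffding's inequality and union bounds, some $N=\mathrm{poly}(s,1/\eta)$ makes the following hold at every step, with probability at least $1-\eta$:

- (a) $|\hat p-P(H)|\le\eta p_0$, and $\|\hat v-v_H\|\le\eta$ whenever $P(H)\ge\eta p_0$.
- (b) $E[1_{q(X)=v}\,\ell_w(g(X),\hat Y)]\le E[1_{q(X)=v}\,\ell_w(f^*(X),\hat Y)]+\eta p_0$.

Assume this event.

*Termination.* Consider the potential $E\|e_{\hat Y}-q(X)\|^2\in[0,2]$, where $e_z$ is a coordinate vector. At an update, $P(H)\ge\eta p_0$ and $\|v_H-v\|\ge3\eta$. The new value $v'$ satisfies $\|v_H-v'\|\le2\eta$. The potential therefore falls by

$$P(H)\big(\|v_H-v\|^2-\|v_H-v'\|^2\big)\ge5\eta^3p_0.$$

So the algorithm ends with a round that makes no change. Each update adds a circuit of polynomial size to $q$, and the total time is $\mathrm{poly}(s,1/\eta)$.

*Accuracy.* Condition on a level set $\{q(X)=v\}$ of the final forecast that has probability at least $p_0$. Fix $w\in\mathcal W$ and the corresponding $g$ from the last round.

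Every set $H$ with $P(H)\ge3\eta p_0$ satisfies $\|v_H-v\|\le5\eta$, since it caused no update. The other sets have total conditional probability at most $3\eta|T|$. Hence the conditional law of $\hat Y$ is $v+O(\eta)$, and the conditional law of $(g(X),\hat Y)$ is within $O(\eta)$ of the product of its marginals. Together with (b), this gives

$$E[\ell_w(f^*(X),\hat Y)\mid q(X)=v]\ge\min_tE[\ell_w(t,\hat Y)\mid q(X)=v]-O(\eta).$$

Let $\mu_v$ be the conditional law of $(f^*(X),Y)$. Because $\mathcal W$ is an $\eta$-net, $\operatorname{adv}(\mu_v)\le c_0\eta$ for a constant $c_0$. Thus $\operatorname{gain}(\mu_v)\le\Gamma_{c_0\eta}$, where

$$\Gamma_x=\max\{\operatorname{gain}(\mu):\operatorname{adv}(\mu)\le x\}.$$

The conditional law of $Y$ is $vW^++O(\eta)$, so $h$ is within $O(\eta)$ of the best constant on this level set. Level sets of probability below $p_0$ have total probability at most $\eta$. Summing over level sets and including the failure event, the excess risk is at most $\Gamma_{c_0\eta}+O(\eta)$.

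By compactness and continuity, $\Gamma_x\to\Gamma$ as $x\downarrow0$. The function $x\mapsto\Gamma_x$ is semialgebraic. A semialgebraic function that tends to zero at the origin is $O(x^\theta)$ for some $\theta>0$ [23]. Hence $1/\eta=\mathrm{poly}(1/\epsilon)$ suffices. ∎

### 8.3 Exact Minimization without the Hidden Predictor

Theorems 2 and 3 are trivial when $\Gamma=0$: take the constant predictors and a distribution on one instance. Otherwise, Lemma 1 gives $\mu$, $\nu$ and a rational $\delta>0$ with $\operatorname{gain}(\mu)\ge\Gamma-\epsilon/2$ and

$$E[\ell(S,y)\mid\hat Y=z]\ge\ell(\nu,y)+3\delta\quad\text{for all }y,z.\tag{6}$$

We have discarded any $z$ of probability zero. These objects stay fixed through Section 8.6.

Let $c$ map a set of points to $T$, and let $m$ be a positive integer. A set $Q$ of $m$ points is *closed* for $c$ if

$$\frac1m\sum_{r\in Q}\ell(c(r),y)\ge\ell(\nu,y)+2\delta\quad\text{for all }y.$$

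Otherwise it is *open*.

Partition $\Delta(\mathcal Y)$ by a rational grid into $J$ cells of $\ell_1$-diameter at most $\delta$, and put $L=m\lceil1/\delta\rceil$. A *table* is a predictor that is constant outside at most $JL$ points. The best table for a weighted sample is easy to compute: for each constant, make exceptions at the $JL$ points with the largest savings.

**Lemma 2.** *From any non-negatively weighted sample one can compute, in polynomial time and without knowing $c$, disjoint $m$-element sets of sample points, called blocks, with the following property. If every block is closed for $c$, then some table has weighted risk no larger than that of $c$.*

*Proof.* Merge repeated points and drop points of weight zero. Each point $r$ then has a total weight $\omega_r>0$ and a label profile $p_r\in\Delta(\mathcal Y)$. Group the points by the cell containing $p_r$. Sort each group by decreasing weight, and cut it into consecutive blocks of size $m$ and a shorter remainder. Put

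$$e_r=\sum_yp_r(y)\big(\ell(c(r),y)-\ell(\nu,y)\big)\in[-1,1].$$

Profiles within a block differ by at most $\delta$, so every closed block has $\sum_re_r\ge\delta m$.

Call the first $L$ points of each group its head. Consider the random table that is pointwise optimal on all heads and equals a constant $t\sim\nu$ elsewhere. We show that, on each group, its expected weighted loss is at most that of $c$.

This is clear for a group of at most $L$ points. In a larger group, number the points $1,2,\ldots$ in order. At a head point the table does at least as well as both $c(r)$ and $\nu$. Its saving over $c$ on the head is therefore at least

$$\sum_{r\le L}\omega_r\max(e_r,0)\ge\omega_L\,\delta L\ge m\,\omega_L.$$

Its expected saving on the rest is $\sum_{r>L}\omega_re_r$. Every partial sum of $(e_r)_{r>L}$ is at least $-m$, since complete blocks have non-negative sums. Summation by parts gives $\sum_{r>L}\omega_re_r\ge-m\,\omega_{L+1}$. The total expected saving is non-negative, so some value of $t$ gives the required table. ∎

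### 8.4 Proof of Theorem 2

Take $m=s$. Draw $c(r)$ independently from the law of $S$ for each $r\in\{0,1\}^s$. Under $D$, the instance $r$ is uniform and $Y$ has law $\mu(\cdot\mid S=c(r))$. The class consists of $c$ and all tables, so it has $2^{O(s^2)}$ members.

If all blocks of a query are closed, the oracle returns a canonical best table. Otherwise it returns any exact minimizer. By Lemma 2, the oracle is exact.

Now run the learner with a substitute oracle that always returns the canonical best table. If $a<1/2$, the sampled instances are distinct with probability $1-o(1)$. Condition on such a sample and on the learner's coins. This fixes all queries and the output $h$.

The values $c(r)$ remain independent. Each has the law of $S$, either unconditionally or given a value of $\hat Y$. By (6) and Hoeffding's inequality, each block is open with probability at most $|\mathcal Y|e^{-2\delta^2s}$. For small $a$, all blocks are closed with probability $1-o(1)$, and then the two runs coincide.

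In the substitute run, $h(r)$ is independent of $c(r)$ at unsampled points. Hence the true run satisfies $E\,R_{\ell,D}(h)\ge\min_tE\,\ell(t,Y)-o(1)$. Also $E\,R_{\ell,D}(c)=E\,\ell(S,Y)$. Some choice of $c$ therefore gives excess risk at least $\operatorname{gain}(\mu)-o(1)\ge\Gamma-\epsilon$. ∎

### 8.5 A Decoding Lemma

To prove Theorem 3, we replace the oracle by an obfuscated program that reveals $c$ when it is shown an open set. The security proof needs every open set to determine a secret key. We use two standard results.

- *List decoding* [24]. For every $\lambda$ and $\gamma'>0$ there is a code $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^n$ with $\lambda\le n\le\mathrm{poly}(\lambda/\gamma')$ and the following property. Encoding, and listing all $k$ with $\langle u,\mathrm{Enc}(k)\rangle\ge\gamma'n$ for a given $u\in\{\pm1\}^n$, both take time $\mathrm{poly}(\lambda/\gamma')$.
- *Hypercontractivity* [25, Theorem 9.21]. A polynomial $P$ of degree $d$ in uniform signs satisfies $\|P\|_p\le(p-1)^{d/2}\|P\|_2$ for $p\ge2$.

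**Lemma 3.** *Fix $\delta_1>0$. There are polynomially bounded $n,n_1,m_1$, a polynomial-time map $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^n$ with $n\ge\lambda$, and a polynomial-time algorithm $\mathrm{Dec}$ such that the following holds for large $\lambda$.*

*Let the vectors $a(r)\in\{\pm1\}^n$, $r\in\{0,1\}^\lambda$, be uniform and $n_1$-wise independent. With probability at least $1-2^{-\lambda}$, for every set $Q$ with $|Q|\ge m_1$ and every $k$, at least one of these statements is true:*

1. *The empirical law of $\langle a(r),\mathrm{Enc}(k)\rangle/\sqrt n$ over $r\in Q$ is within Kolmogorov distance $\delta_1$ of $N(0,1)$.*
2. *The list $\mathrm{Dec}((a(r))_{r\in Q})$ contains $k$.*

*Proof.* There are $d$ and $\zeta>0$ such that any law whose first $d$ moments are within $2\zeta$ of the Gaussian moments is within Kolmogorov distance $\delta_1$ of $N(0,1)$. Otherwise, a sequence of counterexamples would contradict the method of moments. Put

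$$\zeta_1=\frac{\zeta}{d(2d)^{d/2}},\qquad\Lambda_0=2(2\lambda)^{d/2},\qquad\Lambda=2(\Lambda_0+1),\qquad\gamma=\frac{\zeta_1}{2\Lambda}.$$

Choose the code with $\gamma'=\gamma^2/4$. Let $n_1=\sum_{j=1}^d\binom nj$ and $m_1=n_1^2$. For $I\subseteq[n]$, write $a_I=\prod_{i\in I}a_i$, and let $\bar a_I$ be the average of $a_I(r)$ over $Q$.

*Step 1: a bound for all $Q$.* For a unit vector $\theta\in\mathbb R^{n_1}$, let $P_\theta(a)=\sum_{1\le|I|\le d}\theta_Ia_I$. Then $|P_\theta|\le\sqrt{n_1}$. Hypercontractivity with $p=2\lambda$ and Markov's inequality give $\Pr(|P_\theta(a(r))|>\Lambda_0)\le2^{-2\lambda}$.

The probability that $n_1$ different points exceed $\Lambda_0$ is thus at most $2^{\lambda n_1}2^{-2\lambda n_1}$. Take a union bound over a $1/2$-net of the unit sphere, of size at most $5^{n_1}$. With probability at least $1-2^{-\lambda}$, every net polynomial has average at most $\Lambda_0+1$ on every $Q$ with $|Q|\ge m_1$. On this event,

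$$\sum_{1\le|I|\le d}\bar a_I^2\le\Lambda^2\quad\text{for all such }Q.\tag{7}$$

*Step 2: a large correlation.* Suppose statement 1 fails, and write $u=\mathrm{Enc}(k)$. Let $g(\sigma)=n^{-1/2}\sum_i\sigma_i$. For large $\lambda$, the first $d$ moments of $g$ under uniform signs are within $\zeta$ of the Gaussian moments. So for some $p\le d$, the average of $g(a(r)\circ u)^p$ over $Q$ differs from $Eg^p$ by more than $\zeta$. Here $\circ$ is the coordinatewise product.

Expand $g^p=Eg^p+\sum_{j=1}^p\alpha_j\sum_{|I|=j}\sigma_I$. Parseval's identity gives $\alpha_j^2\binom nj\le Eg^{2p}\le(2d)^d$. Hence, for some $1\le j\le d$,

$$\Big|\sum_{|I|=j}\bar a_Iu_I\Big|>\zeta_1\binom nj^{1/2}.\tag{8}$$

*Step 3: reduction to one vector.* For $|I|=j-1$, define $v^I\in\mathbb R^n$ by $v^I_i=\bar a_{I\cup\{i\}}$ for $i\notin I$, and $v_i^I=0$ otherwise. Then

$$\sum_{|I|=j-1}u_I\langle v^I,u\rangle=j\sum_{|I|=j}\bar a_Iu_I.$$

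By Cauchy–Schwarz, (8) and (7),

$$\sum_I\langle v^I,u\rangle^2\ge j\zeta_1^2(n-j+1),\qquad\sum_I\|v^I\|^2\le j\Lambda^2.$$

So some non-zero $v=\pm v^I$ satisfies $\langle v,u\rangle\ge\gamma\sqrt n\,\|v\|$.

*Step 4: rounding.* Scale $v$ so that $\|v\|^2=n$, and let $v'$ be $v$ clipped to $[-2/\gamma,2/\gamma]$. Since $|v_i-v_i'|\le\gamma v_i^2/2$, we have $\langle v',u\rangle\ge\gamma n/2$.

For $x$ uniform on $[-2/\gamma,2/\gamma]$, the mean of $\operatorname{sign}(v_i-x)$ is $\gamma v_i'/2$. Thus some $x$ gives $\sum_iu_i\operatorname{sign}(v_i-x)\ge\gamma^2n/4$.

The algorithm $\mathrm{Dec}$ runs through all $j$, all $I$, both signs, and the at most $n+1$ sign patterns obtained by thresholding $\pm v^I$. It list-decodes each pattern. One of the lists contains $k$. ∎

### 8.6 Proof of Theorem 3

Apply Lemma 3 with $\delta_1=\delta/(4|T|)$, and choose an integer polynomial $m=m(\lambda)\ge2|\mathcal Z|m_1/\delta$. Identify $[M]$, for $M\le2^\lambda$, with a set of $\lambda$-bit strings. For $c:[M]\to T$, define

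$$\mathrm{Gate}_c(Q,r)=\begin{cases}c(r)&\text{if }r\in[M]\text{ and }Q\text{ is an open $m$-element subset of }[M],\\ \bot&\text{otherwise.}\end{cases}$$

Whether $Q$ is open depends only on how often each score occurs in it. There are at most $(m+1)^{|T|}$ such counts, so the gate has a polynomial-size circuit whenever $c$ does.

**Lemma 4.** *Under Assumption A, for every polynomially bounded $M$ there is a random pair $(c,O)$ with these properties.*

1. *The circuit $O$ computes $\mathrm{Gate}_c$. Both $O$ and a circuit for $c$ have size at most a fixed polynomial in $\lambda$ that does not depend on $M$.*
2. *Given $(c,O)$, draw each $Z_r$ independently from the law of $\hat Y$ given $S=c(r)$. For every $r_0\in[M]$, the tuple $(O,\ c(r_0),\ (Z_r)_{r\ne r_0})$ is computationally indistinguishable from one whose second entry has the law of $S$ and is independent of the other entries.*

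*Proof.* A pseudorandom generator yields a puncturable pseudorandom function (PRF) [20]. A key punctured at $r$ evaluates the function everywhere else, while the value at $r$ remains pseudorandom. Let $\mathsf F_\kappa=(\mathsf F_{\kappa_1},\mathsf F_{\kappa_2})$ consist of two independent such functions, with sufficiently long outputs.

We define two samplers for $(S,\hat Y)$. Each has total variation error $O(2^{-\lambda})$ and never outputs a score of probability zero.

*Sampler 0* draws a score $t$ using the first half of its coins. It then draws $z$ given $t$ using the second half.

*Sampler 1* depends on a key $k\in\{0,1\}^\lambda$ and a map $\chi:\{0,1\}^\lambda\to\{\pm1\}^n$. At $r_0$ it runs Sampler 0. At any other $r$ it proceeds as follows.

- Independently draw $z$ from the law of $\hat Y$, a uniform $a'\in\{\pm1\}^n$, and a uniform $\lambda$-bit fraction $\xi\in[0,1)$.
- Set $a=a'\circ\chi(r)$ and $G=\langle a,\mathrm{Enc}(k)\rangle$.
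- With $G_n$ denoting a sum of $n$ fresh uniform signs, set $U=\Pr(G_n<G)+\xi\Pr(G_n=G)$.
- Split $[0,1)$ into consecutive half-open intervals of lengths $P(S=t\mid\hat Y=z)$. Output $(t,z)$, where the interval of $t$ contains $U$.

For fixed $r,k,\chi$, the variable $U$ is independent of $z$ and within Kolmogorov distance $2^{-\lambda}$ of uniform. So Sampler 1 has the stated accuracy. Both samplers have polynomial-size circuits, with the required thresholds hard-wired.

Let $(c_i(r),z_i(r))$ be the output of Sampler $i$ at $r$ with coins $\mathsf F_\kappa(r)$. Choose $k$ uniformly, and choose $\chi$ from an $n_1$-wise independent family with polynomial-size circuits. The actual construction is

$$c=c_0,\qquad O=\mathsf{iO}(\mathrm{Gate}_{c_0}).$$

We pad all sampler circuits below to one size, and then all gate circuits to another. Both sizes are polynomial in $\lambda$ and independent of $M$ and $r_0$. This gives property 1.

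*Open sets reveal $k$.* For each fixed $\kappa$, the vectors $a(r)$ of Sampler 1 are uniform and $n_1$-wise independent. Assume the event of Lemma 3. Given an $m$-element set $Q\subseteq[M]$, split $Q\setminus\{r_0\}$ into parts $Q_z$ according to $z_1(r)$. Run $\mathrm{Dec}$ on each part of size at least $m_1$. This computation does not use $k$. We claim that it lists $k$ whenever $Q$ is open for $c_1$.

Suppose that $k$ is not listed. On each large part, the empirical law of $G/\sqrt n$ is then within $\delta_1$ of $N(0,1)$. For $x\in(0,1)$, choose $g$ with $\Pr(G_n<g)\le x<\Pr(G_n\le g)$. We have

$$G<g\ \Longrightarrow\ U<x\ \Longrightarrow\ G\le g.$$

By the central limit theorem, the fraction of the part with $U<x$ is within $\delta_1+o(1)$ of $x$. So, for large $\lambda$, the empirical law of $c_1$ on $Q_z$ is within total variation distance $\delta/2$ of the law of $S$ given $\hat Y=z$.

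By (6), the average of $\ell(c_1(r),y)$ on each large part is at least $\ell(\nu,y)+5\delta/2$. The small parts and $r_0$ contain at most $|\mathcal Z|m_1\le\delta m/2$ points. Hence $Q$ is closed, which proves the claim.

*Hybrids.* We change the tuple in property 2 in six indistinguishable steps.

1. Replace $Z_r$ by $z_0(r)$. This uses PRF security, since $\kappa_2$ appears nowhere else.

2. Let $\mathcal J$ be an obfuscation of $r\mapsto(c_0(r),z_0(r))$, with output $\bot$ outside $[M]$. Build the gate from $\mathcal J$ before obfuscating it, and compute the other entries of the tuple from $\mathcal J$. The function computed by the gate is unchanged, so $\mathsf{iO}$ security applies.

3. Replace $\mathcal J$ by an obfuscation of $r\mapsto(c_1(r),z_1(r))$, changing one $r\in[M]$ at a time. For each $r$, puncture $\kappa$ at $r$ and hard-wire the output there. Replace $\mathsf F_\kappa(r)$ by uniform coins, and switch samplers at statistical cost $O(2^{-\lambda})$. Then undo the first two changes. There are $O(M)$ changes, each with negligible effect.

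4. Replace the gate by a circuit containing $\kappa$, $\chi$, $r_0$ and $\sigma=\mathsf G(k)$. It returns $\bot$ on malformed inputs, and otherwise computes the lists described above. If no listed $k'$ has $\mathsf G(k')=\sigma$, it returns $\bot$. If one does, it uses $k'$ to evaluate $\mathrm{Gate}_{c_1}(Q,r)$. Injectivity forces $k'=k$. By the claim, this circuit computes exactly $\mathrm{Gate}_{c_1}$, except with probability $2^{-\lambda}$ over $\chi$. So $\mathsf{iO}$ security applies.

5. The values $c_1(r_0)$ and $z_1(r)$ do not depend on $k$, so $k$ now enters the tuple only through $\sigma$. Replace $\sigma$ by a uniform string. With probability at least $1-2^{-\lambda}$ it has no preimage, and the circuit always returns $\bot$. Replace the circuit by the constant one, again using $\mathsf{iO}$ security.

6. The key $\kappa$ is now used only to generate $c_1(r_0)$ and the values $z_1(r)$ for $r\ne r_0$. Replace $\mathsf F_\kappa$ by a random function.

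The entries are now independent, and the second has the law of $S$ up to $O(2^{-\lambda})$. ∎

**The model.** A *tag* is a pair $\tau=(M,O)$ such that $M\le2^\lambda$ and $O$ computes $\mathrm{Gate}_c$ for some $c$, within the size bounds of Lemma 4. An instance is a pair $(\tau,r)$ with $r\in[M]$. It is encoded in $s=s(\lambda)$ bits, for a fixed strictly increasing polynomial $s$. At other lengths, use a one-point model.

Fix a score $t_0$. A member of $F_s$ is specified by one tag $\tau$, together with either a table or a function $c$ for $\tau$ as above. It applies this function to $r$ on instances with tag $\tau$, and returns $t_0$ on all others. Every member has a polynomial-size circuit.

**The solver.** For each tag in the weighted sample, compute the best table and the blocks of Lemma 2 for the examples with that tag. Run $O$ on each block $Q$, with any $r\in Q$.

- If some block is open, then $c=O(Q,\cdot)$ is uniquely determined and we have a circuit for it. Compare it with the best table.
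- If all blocks are closed, Lemma 2 shows that the best table is at least as good as every $c$ compatible with this tag.

Return the best resulting member of $F_s$ over all tags in the sample. A member whose tag is absent equals $t_0$ on the sample, and so is matched by a table. The only error comes from the precision of the loss values. Thus the model is solvable.

**Hardness.** Fix a polynomial-time learner, and let $N$ bound its number of examples at length $s(\lambda)$. Put $M=\lambda(N+1)^2$, which does not affect $s$. Draw $(c,O)$ from Lemma 4, let $\tau=(M,O)$, and let $f\in F_s$ be the member given by $\tau$ and $c$. Under $D$, the instance is $(\tau,r)$ with $r$ uniform in $[M]$, and $Y$ has law $\mu(\cdot\mid S=c(r))$.

Write $\bar\ell(t,t')=E[\ell(t,Y)\mid S=t']$. For a uniform test point $r_0$,

$$E\,R_{\ell,D}(h)=E\,\bar\ell\big(h(\tau,r_0),c(r_0)\big).$$

The test point and the training points are distinct with probability at least $1-1/\lambda$. In that case, $h(\tau,r_0)$ can be computed efficiently from $O$ and $(Z_r)_{r\ne r_0}$.

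The pair $(h(\tau,r_0),c(r_0))$ takes finitely many values. By Lemma 4, its law is within $o(1)$ of a product law whose second factor is the law of $S$. The error is uniform in $r_0$, because security holds against circuits. Therefore

$$E\,R_{\ell,D}(h)\ge\min_tE\,\ell(t,Y)-o(1),\qquad E\,R_{\ell,D}(f)=E\,\ell(S,Y)+o(1).$$

For every large $\lambda$, some outcome $(c,O)$ gives excess risk at least $\operatorname{gain}(\mu)-o(1)\ge\Gamma-\epsilon$. ∎

### 8.7 Proof of Theorem 4

Lemma 1 covers symmetric losses. For a non-symmetric loss, we construct a hidden law with positive gain, using (3) and (4).

By (5), there are $A^\circ,C^\circ\in K$ with $A^\circ>C^\circ$ in every coordinate. Let $C_0$ minimize the coordinate sum over $\{C\in K:C\le C^\circ\}$. Then $u=A^\circ-C_0$ is strictly positive. By linear programming duality, $C_0$ minimizes $\pi^0\cdot C$ over $K$ for some strictly positive $\pi^0\in\Delta(\mathcal Y)$.

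Since no score is dominant, $C_0$ fails to minimize some coordinate $y$. Move from $\pi^0$ towards $e_y$, and let $\pi$ be the last point at which $C_0$ is a minimizer. Then $\pi>0$. Since $K$ has finitely many vertices, some $C_1\ne C_0$ is also a minimizer at $\pi$.

Put $d=C_1-C_0$ and $C=(C_0+C_1)/2$. For any fixed real $b$ and small $\xi>0$, the point $C+\xi(u+bd)$ lies in the triangle with vertices $C_0,C_1,A^\circ$, and hence in $K$.

Because $\pi\cdot d=0$, the vector $d$ has entries of both signs. Let $b_1,b_2>0$ be maximal subject to $u+b_1d\ge0$ and $u-b_2d\ge0$. These two vectors vanish at coordinates $y_1$ and $y_2$ respectively, with $d(y_1)<0<d(y_2)$. After replacing $d$ by $-d$ if necessary, row $y_2$ of $W$ is strictly positive. For small $\theta,\xi>0$, set

$$A_{y_1}=C+\xi\big(u+(b_1+\theta)d\big),\qquad A_{y_2}=C+\xi(u-b_2d),$$

and $A_y=C$ for all other $y$.

With $w_i=\pi_{y_i}W(y_i,z)$, the left side of (3) equals

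$$\xi w_1(u+b_1d)+\xi w_2\big(u-(b_2-\theta w_1/w_2)d\big).$$

This is non-negative for every $z$ when $\theta$ is small. By (4), the gain is $\pi_{y_1}\xi\theta|d(y_1)|>0$. ∎

### 8.8 Proof of Theorem 5

Let $\psi(t)=\varphi(t)+\varphi(-t)$. This function is even and convex, so $2\varphi(0)\le\psi(t)\le\psi(B)$. Write $\Gamma_1$ and $\Gamma_2$ for the two terms of (1). For any random score $S$,

$$E\,\varphi(\hat YS)=(1-2\rho)\,E\,\varphi(YS)+\rho\,E\,\psi(S).$$

Consequently, if one score has no larger noisy risk than another, its clean risk exceeds the other's by at most $\Gamma_1$. This proves the claim about uncorrected minimization. The claim about the zero predictor follows from $\varphi\ge\varphi(B)$.

If $\mu$ is hidden, take $w(z,y)=\frac12 1_{z=y}$. Some constant then has no larger noisy risk than $S$, so $\operatorname{gain}(\mu)\le\Gamma_1$. Comparing with the constant $0$ gives $\operatorname{gain}(\mu)\le\Gamma_2$.

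For the converse, put $u=\varphi(0)-\min(\Gamma_1,\Gamma_2)\in[\varphi(B),\varphi(0)]$. Let $Y$ be uniform, and let $YS\in\{\pm B\}$ be independent of $Y$ with $E\,\varphi(YS)=u$. The best constant has risk $\varphi(0)$, so the gain is $\min(\Gamma_1,\Gamma_2)$. For either $z$,

$$E[\varphi(zS)\mid\hat Y=z]=(1-2\rho)u+\rho\,\psi(B)\in\big[\varphi(0),\ \psi(B)/2\big].$$

Since $\varphi(-zS)=\psi(B)-\varphi(zS)$, we also have $E[\varphi(-zS)\mid\hat Y=z]\ge\psi(B)/2\ge\varphi(0)$. Thus (2) holds with $\nu$ concentrated at $0$, and $\mu$ is hidden. ∎

## 9 Conclusions and Future Work

We determined how much of a clean-data optimizer's guarantee survives class-conditional label noise in polynomial time. Iterated reweighting achieves excess risk $\Gamma(\ell,W)$ without knowing the conditional probability of the noisy label, and this is optimal under the stated assumptions. With the true weights, every surrogate loss can be corrected. Without them, and apart from trivial and degenerate cases, only symmetric losses admit a correction that works for all solvable models.

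The lower bounds leave out degenerate multiclass losses, and the hard models are artificial. It would be useful to base Theorem 3 on a weaker assumption than obfuscation, and to find which structural properties of practical models remove the price.
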